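# Counting dimensions: a short convergence proof for active subspace methods in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Liang, Massart and Otemissov proved global convergence, with an explicit iteration bound, for a method that minimizes a function of low effective dimension over the span of sampled gradients. Their proof rests on a matrix Bernstein inequality. We prove their theorem, with the same constants, from two scalar recursions: one for the expected number of directions not yet sampled, and one for the probability that no approximate minimizer has yet been found. No concentration inequality is used. The argument also allows gradients to be reused between iterations. A separate elementary argument recovers their eigenvalue estimate, which convergence no longer requires.

**Keywords:** global optimization, active subspaces, low effective dimension, sampling complexity, coupon collecting.

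## 1 Introduction

This note concerns the problem

$$f^*=\min_{x\in\mathbb R^D} f(x), \tag{P}$$

for a continuously differentiable function $f$ that depends only on the projection of $x$ onto an unknown subspace $\mathcal T$ of dimension $d_e$. Every gradient of $f$ lies in $\mathcal T$, so one may try to find $\mathcal T$ by sampling. Let $g_1,g_2,\dots$ be the gradients at independent points drawn from a distribution $\rho$, and set

$$C=\mathbb E[g_1g_1^T],\qquad \hat C=\frac1M\sum_{j=1}^M g_jg_j^T. \tag{1.1}$$

The method ASM-GO of Cartis, Liang, Massart and Otemissov [2] takes a matrix $A$ with the same range as $\hat C$, chooses a point $p$, and passes the reduced problem

$$\min_y f(Ay+p) \tag{RP}$$

to a global solver. It does so for $M=1,2,\dots$ in turn.

**Definition 1.1** ([2]). Problem (RP) is *successful* if its objective takes the value $f^*$.

The main theorem of [2], Theorem 4.8, states that ASM-GO finds an $\epsilon$-minimizer with probability tending to one, and bounds the number of iterations needed. Its proof controls the smallest relevant eigenvalue of $\hat C$. Success of (RP), however, depends only on the range of $\hat C$. We therefore ask:

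> *By how much does one more gradient increase the dimension of the sampled span, on average?*

It recovers at least a fixed fraction of the missing dimension, and this is enough to prove the theorem.

### 1.1 Related work

The sampling bound [2, Theorem 3.6] is deduced from Constantine [4, Theorem 3.3]. That result uses an eigenvalue Bernstein inequality of Gittens and Tropp [8], whose method relies on a trace concavity theorem of Lieb and Seiringer. The passage from sampling to convergence in [2] follows [3], and conditions a product of indicators on two interlaced families of $\sigma$-algebras.

One could use a matrix Chernoff bound instead, as Fornasier, Schnass and Vybíral [7] do when learning ridge functions. In particular, [8, Theorem 4.1] already implies the sample sizes in Section 3, so we claim only a simpler derivation of them. The standard proofs of such bounds use the Golden–Thompson inequality [1] or Lieb's theorem [13]. Mackey, Jordan, Chen, Farrell and Tropp [9] obtain matrix concentration without either, using exchangeable pairs, the generalized Klein inequality and a differential inequality. Our appendix combines the iteration of [1] and the compression step of [8] with the Klein-type reasoning of [9, Section 3.4].

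The dimension count is a linear-algebraic form of coupon collecting, and an instance of multiplicative drift [5, 6]. Its one-step estimate resembles that of Strohmer and Vershynin [12] for the randomized Kaczmarz method. The projectors we use also occur in the orthogonalized Kaczmarz method of [11], and Patel [10, Lemma A.2] compares the time that random vectors take to span a space with a geometric waiting time. We know of no earlier proof of the theorem of [2] along these lines.

### 1.2 Contributions

- Theorem 3.1 bounds the probability of missing part of $\mathcal T$ by taking expectations in one pointwise inequality. This replaces all the matrix concentration theory behind the convergence proof.
- Theorem 4.2, which contains [2, Theorem 4.8], follows by one induction. The proof needs no independence between iterations, so it also applies when old gradients are kept.
- Theorem 3.3 recovers the eigenvalue assertion of [2, Theorem 3.6] from Taylor's formula and basic linear algebra. It is included so that both probabilistic theorems of [2] are proved in full, and it is not used for convergence.

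None of the works cited above is used in the proofs.

### 1.3 Paper outline and notation

Section 2 contains the deterministic facts, Section 3 the sampling bounds, and Section 4 the algorithm and its convergence. The main theorem needs only Lemma 2.4 and Theorem 3.1. The norm $\|\cdot\|$ is Euclidean. The eigenvalues of $C$ and $\hat C$ are $\lambda_1\ge\lambda_2\ge\cdots$ and $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, respectively.

## 2 Low effective dimensionality and the gradient matrix

We begin with the setting of [2].

**Definition 2.1.** A subspace $\mathcal S$ *carries* $f$ if $f(x+v)=f(x)$ for all $x\in\mathbb R^D$ and $v\in\mathcal S^\perp$. A carrying subspace of least dimension is an *effective subspace*, and its dimension is the *effective dimension* of $f$.

**Assumption 2.2.** The function $f$ is continuously differentiable, attains its minimum, and has an effective subspace $\mathcal T$ of dimension $d_e\ge1$. The support of $\rho$ is $\mathbb R^D$.

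**Assumption 2.3.** The norm of $\nabla f$ is bounded on $\mathbb R^D$ by a constant $L>0$.

The excluded case $d_e=0$ is that of a constant function. The following standard facts appear in [2, Section 2]; we give a short proof.

**Lemma 2.4.** *Under Assumptions 2.2 and 2.3:*

1. *$\mathcal T=\operatorname{span}\{\nabla f(x):x\in\mathbb R^D\}$.*
2. *$\operatorname{range}(C)=\mathcal T$. Hence $\lambda_{d_e}>0$, and $v^TCv\ge\lambda_{d_e}\|v\|^2$ for all $v\in\mathcal T$.*
3. *If $\operatorname{range}(A)=\mathcal T$, then (RP) is successful for every $p$.*

*Proof.* The function $f$ is constant on every line with direction $v$ exactly when $v^T\nabla f\equiv0$. So a subspace carries $f$ exactly when it contains all gradients, which proves part 1.

By continuity and full support, $v^TCv=\int(v^T\nabla f)^2\,d\rho$ vanishes exactly when $v^T\nabla f\equiv0$. Since $C$ is positive semidefinite, this gives $\ker C=\mathcal T^\perp$, and part 2 follows.

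Finally, $p+\mathcal T$ meets every translate of $\mathcal T^\perp$, so $f$ takes all its values on $p+\mathcal T$. ∎

From now on, write

$$q:=\lambda_{d_e}/L^2\in(0,1].$$

## 3 Recovering the active subspace

The range of $\hat C$ is $\operatorname{span}(g_1,\dots,g_M)$, which lies in $\mathcal T$. We count the dimensions that it lacks.

**Theorem 3.1.** *Under Assumptions 2.2 and 2.3, for every $M\ge1$,*

$$\mathbb P[\operatorname{range}(\hat C)\ne\mathcal T]\le d_e(1-q)^M. \tag{3.1}$$

*In particular, if $\alpha\in(0,1]$ and $M\ge q^{-1}\log(d_e/\alpha)$, then (RP) is successful with probability at least $1-\alpha$.*

*Proof.* Let $P_j$ be the orthogonal projector onto $\mathcal T\cap\{g_1,\dots,g_j\}^\perp$, and let $r_j$ be its rank, so that $r_0=d_e$. The next gradient lowers the rank by one if $P_jg_{j+1}\neq0$, and leaves it unchanged otherwise. In both cases,

$$\|P_jg_{j+1}\|^2\le L^2(r_j-r_{j+1}). \tag{3.2}$$

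Since $g_{j+1}$ is independent of $P_j$,

$$\mathbb E\|P_jg_{j+1}\|^2=\mathbb E\operatorname{tr}(P_jC)\ge\lambda_{d_e}\,\mathbb E r_j .$$

Here the inequality is Lemma 2.4(2), summed over an orthonormal basis of $\operatorname{range}(P_j)$. Taking expectations in (3.2) therefore gives $\mathbb E r_{j+1}\le(1-q)\,\mathbb E r_j$, and so

$$\mathbb P[r_M\ge1]\le\mathbb E r_M\le d_e(1-q)^M.$$

The last assertion follows from $1-q\le e^{-q}$ and Lemma 2.4(3). ∎

The corresponding sample size in [2, (3.3)] is larger by the factor $4\lambda_1/\lambda_{d_e}$. The usual coupon collector example (compare [13]) can be realized by gradients, and shows that (3.1) is essentially sharp.

**Example 3.2.** Let $D=d_e=d$, and let $x_+$ be the coordinatewise positive part of $x$. Put $f(x)=h(\|x_+\|)$, where $h(s)=s^2/2$ for $s\le1$ and $h(s)=s-1/2$ for $s\ge1$. Then $\nabla f(x)=x_+/\max(1,\|x_+\|)$, so we may take $L=1$. The gradient vanishes on the negative orthant, and equals the $i$th coordinate vector on

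$$O_i=\{x:x_i>1,\ x_j<0\text{ for }j\ne i\}.$$

Fix $a\in(0,1/d]$. Take a density that gives mass $a$ to each $O_i$ and the remaining mass to the negative orthant. Mix it with a Gaussian of weight $\eta>0$ to obtain full support.

For fixed $M$, as $\eta\to0$ we have $q\to a$ and $\mathbb E r_M\to\mu:=d(1-a)^M$. By Bonferroni's inequality, the limit of the left side of (3.1) is at least

$$\mu-\binom d2(1-2a)^M\ge\mu-\frac{\mu^2}{2},$$

while the right side tends to $\mu$.

The other assertion of [2, Theorem 3.6] concerns the size of the eigenvalues of $\hat C$. It follows from the next result, proved in Appendix A.

**Theorem 3.3.** *Under Assumptions 2.2 and 2.3, for $M\ge1$, $1\le k\le d_e$ and $\beta\in[0,1)$,*

$$\mathbb P[\hat\lambda_k\le\beta\lambda_k]\le k\exp\left(-\frac{M\lambda_k(1-\beta)^2}{2L^2}\right).$$

Thus $\hat\lambda_k>\beta\lambda_k$ with probability at least $1-\alpha$ whenever

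$$M\ge\frac{2L^2}{\lambda_k(1-\beta)^2}\log\frac k\alpha.$$

The sample size in [2, (3.2)] is $2\lambda_1/\lambda_k$ times this one.

## 4 Global convergence of the active subspace method

We recall the method, run without a stopping rule as in the convergence analysis of [2].

> **Algorithm 1 (ASM-GO [2]).** Start from $p^0\in\mathbb R^D$. For $k=1,2,\dots$:
>
> 1. Form $\hat C$ from $k$ independent samples from $\rho$, and choose $A^k$ with $\operatorname{range}(A^k)=\operatorname{range}(\hat C)$.
> 2. Apply a possibly randomized solver to $f^k_{\min}:=\inf_y f(A^ky+p^{k-1})$, and call its output $y^k$.
> 3. Set $x^k=A^ky^k+p^{k-1}$, and select $p^k$ by a deterministic or random rule.

Fix the tolerance $\epsilon$, and let $G_\epsilon=\{x:f(x)\le f^*+\epsilon\}$. Let $x^k_{\rm opt}$ be a point of least objective value among $x^1,\dots,x^k$. The information available just before the $k$th call to the solver is

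$$\mathcal F^{k-1/2}=\sigma(A^1,\dots,A^k,\ y^1,\dots,y^{k-1},\ p^0,\dots,p^{k-1}).$$

The hypothesis on the solver is that of [2].

**Assumption 4.1.** For some $\gamma\in(0,1]$ and every $k\ge1$, the event $S_k=\{f(x^k)\le f^k_{\min}+\epsilon\}$ satisfies $\mathbb P[S_k\mid\mathcal F^{k-1/2}]\ge\gamma$.

**Theorem 4.2 (Global convergence).** *Suppose that Assumptions 2.2, 2.3 and 4.1 hold. Fix any $c\in(0,q]$, and set*

$$\tau=1-e^{-c},\qquad M_0=\left\lceil\frac{\log d_e}{c}\right\rceil+1.$$

*Then, for all $k\ge M_0$,*

$$\mathbb P[x^k_{\rm opt}\notin G_\epsilon]\le(1-\tau\gamma)^{k-M_0+1}. \tag{4.1}$$

*Consequently $\mathbb P[x^k_{\rm opt}\in G_\epsilon]\to1$, and for each $\xi\in(0,1)$ this probability is at least $\xi$ whenever*

$$k\ge K_\xi:=\left\lceil\frac{|\log(1-\xi)|}{\tau\gamma}\right\rceil+M_0-1.$$

The choice $c=\lambda_{d_e}^2/(4\lambda_1L^2)$ is admissible, since it is at most $q/4$. It gives exactly the constants $\tau$, $M_0$ and $K_\xi$ of [2, Theorem 4.8]. The choice $c=q$ gives a faster rate.

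*Proof.* Let $B_k$ be the event that none of $x^1,\dots,x^k$ lies in $G_\epsilon$, and put $u_k=\mathbb P[B_k]$, with $u_0=1$. Let $E_k=\{\operatorname{range}(A^k)=\mathcal T\}$.

By Lemma 2.4(3), $x^k\in G_\epsilon$ on $E_k\cap S_k$. The event $B_{k-1}\cap E_k$ belongs to $\mathcal F^{k-1/2}$, so Assumption 4.1 gives

$$u_{k-1}-u_k\ \ge\ \mathbb P[B_{k-1}\cap E_k\cap S_k]\ \ge\ \gamma\,\mathbb P[B_{k-1}\cap E_k]\ \ge\ \gamma\big(u_{k-1}-\mathbb P[E_k^c]\big). \tag{4.2}$$

Write $k=M_0-1+n$. We show that $u_k\le(1-\tau\gamma)^n$ by induction on $n$, the case $n=0$ being trivial. For $n\ge1$, Theorem 3.1 and the choice of $M_0$ give

$$\mathbb P[E_k^c]\le d_ee^{-ck}\le e^{-cn}=(1-\tau)^n.$$

By (4.2), the induction hypothesis and $1-\tau\le1-\tau\gamma$,

$$\begin{aligned}
u_k&\le(1-\gamma)u_{k-1}+\gamma(1-\tau)^n\\
&\le\big[(1-\gamma)+\gamma(1-\tau)\big](1-\tau\gamma)^{n-1}=(1-\tau\gamma)^n.
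\end{aligned}$$

This proves (4.1). The remaining claims follow from $(1-\tau\gamma)^n\le e^{-n\tau\gamma}$. ∎

Since the events $B_k$ decrease, it also follows that, almost surely, $x^k_{\rm opt}\in G_\epsilon$ for all large $k$.

**Remark 4.3 (Reusing gradients).** The sampling enters the proof only through the unconditional probabilities $\mathbb P[E_k^c]$. Theorem 4.2 therefore remains true if each iteration keeps the earlier gradients and draws one more. The first $k$ iterations then cost $k$ gradients instead of $k(k+1)/2$. This is the sampling scheme of the practical variant A-ASM in [2], taken with an exact test for linear independence and no stopping rule.

**Remark 4.4 (Unbounded gradients).** Assumption 2.3 can be dropped at the price of changing $q$. In (1.1), replace $\nabla f$ by $\nabla f/\max(1,\|\nabla f\|)$. This field is continuous, has norm at most one, and is a positive multiple of the gradient at each point. No span changes, and the proofs of Lemma 2.4 and Theorems 3.1 and 4.2 apply with $L=1$ and the modified matrix $C$.

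## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48 (2002), 569–579.
2. C. Cartis, X. Liang, E. Massart and A. Otemissov. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825, 2024.
3. C. Cartis, E. Massart and A. Otemissov. Bound-constrained global optimization of functions with low effective dimensionality using multiple random embeddings. *Math. Program.* 198 (2023), 997–1058.
4. P. G. Constantine. *Active Subspaces*. SIAM, 2015.
5. B. Doerr and L. A. Goldberg. Adaptive drift analysis. *Algorithmica* 65 (2013), 224–250.
6. B. Doerr, D. Johannsen and C. Winzen. Multiplicative drift analysis. *Algorithmica* 64 (2012), 673–697.
7. M. Fornasier, K. Schnass and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.* 12 (2012), 229–262.
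8. A. Gittens and J. A. Tropp. Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513, 2011.
9. L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42 (2014), 906–945.
10. V. Patel. Kalman-based stochastic gradient method with stop condition and insensitivity to conditioning. arXiv:1512.01139, 2015.
11. V. Patel, M. Jahangoshahi and D. A. Maldonado. An implicit representation and iterative solution of randomly sketched linear systems. arXiv:1904.11919, 2019.
12. T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15 (2009), 262–278.
13. J. A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.

## A Proof of the eigenvalue bound in Section 3

We repeat the proof of Theorem 3.1 with a smooth count: the dimension of the kernel of a positive semidefinite matrix $X$ is replaced by $\operatorname{tr}e^{-X}$. The next lemma takes the place of (3.2). It is also a consequence of the Golden–Thompson inequality, but has a direct proof.

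**Lemma A.1.** *For every real symmetric matrix $X$ and vector $v$,*

$$\operatorname{tr}e^{-X-vv^T}\le\operatorname{tr}e^{-X}-\left(1-\tfrac12\|v\|^2\right)v^Te^{-X}v.$$

*Proof.* For all real $a$ and $b$,

$$(b-a)e^{-b}\le(b-a)e^{-a},\qquad e^{-b}\le e^{-a}-(b-a)e^{-a}+(b-a)^2\left(\tfrac13e^{-a}+\tfrac16e^{-b}\right). \tag{A.1}$$

The first inequality is monotonicity. For the second, bound the exponential in Taylor's remainder $(b-a)^2\int_0^1(1-s)e^{-(1-s)a-sb}\,ds$ by $(1-s)e^{-a}+se^{-b}$, using convexity.

Put $H=vv^T$ and $Y=X+H$. Take orthonormal eigenbases with $Xz_i=a_iz_i$ and $Yw_j=b_jw_j$, and set $\omega_{ij}=(z_i^Tw_j)^2$. Since $(b_j-a_i)z_i^Tw_j=z_i^THw_j$, Parseval's identity gives, for $m=0,1,2$,

$$\sum_j\omega_{ij}(b_j-a_i)^m=z_i^TH^mz_i,\qquad \sum_i\omega_{ij}(b_j-a_i)^m=w_j^TH^mw_j.$$

Summing (A.1) at $(a,b)=(a_i,b_j)$ with weights $\omega_{ij}$ therefore yields $\operatorname{tr}(He^{-Y})\le\operatorname{tr}(He^{-X})$ and

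$$\operatorname{tr}e^{-Y}\le\operatorname{tr}e^{-X}-\operatorname{tr}(He^{-X})+\tfrac13\operatorname{tr}(H^2e^{-X})+\tfrac16\operatorname{tr}(H^2e^{-Y}).$$

As $H^2=\|v\|^2H$, the last two terms total at most $\tfrac12\|v\|^2\operatorname{tr}(He^{-X})$. Finally, $\operatorname{tr}(He^{-X})=v^Te^{-X}v$. ∎

**Proof of Theorem 3.3.** Put $t=1-\beta\in(0,1]$ and $s=\lambda_k/L^2$. Let the columns of $W\in\mathbb R^{D\times k}$ be orthonormal eigenvectors of $C$ for $\lambda_1,\dots,\lambda_k$. Define

$$v_j=\frac{\sqrt t}{L}W^Tg_j,\qquad X_j=\sum_{i=1}^jv_iv_i^T,\qquad X_0=0.$$

Then $\|v_j\|^2\le t$ and $\mathbb E[v_jv_j^T]\succeq tsI_k$. The matrix $e^{-X_j}$ is positive definite and independent of $v_{j+1}$, so Lemma A.1 gives

$$\mathbb E\operatorname{tr}e^{-X_{j+1}}\le\big(1-ts(1-t/2)\big)\,\mathbb E\operatorname{tr}e^{-X_j}.$$

Hence $\mathbb E\operatorname{tr}e^{-X_M}\le k\,e^{-Mts(1-t/2)}$.

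If $\hat\lambda_k\le\beta\lambda_k$, the Courant–Fischer formula shows that $W^T\hat CW$ has an eigenvalue at most $\beta\lambda_k$. Since $X_M=(Mt/L^2)\,W^T\hat CW$, this forces $\operatorname{tr}e^{-X_M}\ge e^{-Mts(1-t)}$. By Markov's inequality,

$$\mathbb P[\hat\lambda_k\le\beta\lambda_k]\le k\,e^{Mts(1-t)-Mts(1-t/2)}=k\,e^{-Mst^2/2}.\qquad∎$$
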